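# Private Stochastic Convex Optimization: Between Smooth and Non-Smooth in ℓ₁ Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\ell_1$ geometry, differential privacy costs about $\sqrt d/n\varepsilon$ in excess population loss for Lipschitz losses over arbitrary domains, but only $(n\varepsilon)^{-2/3}$ for smooth losses over the ball (Asi, Feldman, Koren and Talwar, 2021). We determine what happens in between, when the non-smoothness and the constraints involve only $k$ known linear measurements $Ax$ of the parameter. There are two answers. If the loss is a smooth function plus a function of $Ax$, the two costs add up to $\sqrt k/n\varepsilon+(n\varepsilon)^{-2/3}$. If the loss is only assumed smooth while $Ax$ is held fixed, the cost is $(\sqrt k/n\varepsilon)^{2/3}$. Capped at $\sqrt d/n\varepsilon$, both rates are optimal up to logarithmic factors. A single algorithm attains both: it samples $Ax$ from a $k$-dimensional log-concave distribution and then solves one randomly perturbed convex program. The separation comes from Kashin's sections of the $\ell_1$-ball.

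## 1 Introduction

In differentially private stochastic convex optimization (DP-SCO), an algorithm receives $n$ independent samples from a distribution $P$. It must privately find a point of a convex set $\mathcal X\subset\mathbb R^d$ with small population loss $F(x)=\mathbb E_{z\sim P}f(x;z)$.

Asi, Feldman, Koren and Talwar [AFKT21] found two optimal rates for this problem in $\ell_1$ geometry. Beyond the non-private term $\sqrt{\log d/n}$, and up to logarithmic factors, privacy costs $\sqrt d/n\varepsilon$ for Lipschitz losses over any $\ell_1$-bounded domain. For smooth losses over the $\ell_1$-ball it costs $(n\varepsilon)^{-2/3}$.

The second result asks more of both the loss and the domain, and many problems miss its assumptions in only a few directions. A Lasso may have to satisfy $k$ linear side conditions exactly. A portfolio may pay a non-smooth charge on its exposure to $k$ factors. We ask how quickly the dimension-free rate deteriorates as $k$ grows.

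Fix a public matrix $A\in\mathbb R^{k\times d}$ and a public closed convex set $C\subseteq\mathbb R^k$, and let
$$\mathcal X=\{x:\|x\|_1\le1,\ Ax\in C\}.$$
We call the sets $\mathcal X_b=\{x:\|x\|_1\le 1,\ Ax=b\}$, for $b\in A\mathcal X$, the *fibres* of $\mathcal X$. There are two natural ways to confine non-smoothness to $Ax$.

- The loss is *smooth modulo $A$* if $f(x;z)=g(x;z)+h(Ax;z)$ with $g$ smooth and convex.
- The loss is *smooth along the fibres* if its restriction to each fibre is smooth.

Both notions give the smooth problem when $k=0$ and the non-smooth problem when $A=I$.

Existing bounds say little in between. For general Lipschitz losses they scale with $\sqrt d$ [AFKT21, GLLST23]. Private Frank–Wolfe [TTZ15, AFKT21] needs a smooth loss and pays for the logarithm of the number of vertices. Under $k$ equality constraints this logarithm can be of order $k\log(d/k)$, which leads to a cost of about $(k/n\varepsilon)^{2/3}$.

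We find the optimal rate for each notion. Our upper bounds are as follows, where $\widetilde O$ hides powers of $\log d$ and $\log(1/\delta)$.

**Theorem 1 (smooth modulo $A$).** *Let $f$ be convex, $1$-Lipschitz and $1$-smooth modulo $A$. There is an $(\varepsilon,\delta)$-DP algorithm whose output $\hat x\in\mathcal X$ satisfies*
$$\mathbb EF(\hat x)-\min_{\mathcal X}F\le\widetilde O\left(\sqrt{\frac{\log d}{n}}+\frac{\sqrt k}{n\varepsilon}+\frac1{(n\varepsilon)^{2/3}}\right).$$

**Theorem 2 (smooth along the fibres).** *Let $k\ge1$, and let $f$ be convex, $1$-Lipschitz and $1$-smooth along the fibres. There is an $(\varepsilon,\delta)$-DP algorithm whose output $\hat x\in\mathcal X$ satisfies*
$$\mathbb EF(\hat x)-\min_{\mathcal X}F\le\widetilde O\left(\sqrt{\frac{\log d}{n}}+\Big(\frac{\sqrt k}{n\varepsilon}\Big)^{2/3}\right).$$

Neither bound depends on the entries or the conditioning of $A$. Theorem 6 shows that both are tight once they are capped at the general rate $\sqrt d/n\varepsilon$. Thus excess loss $\alpha$ requires about $\alpha^{-2}+\sqrt{d_{\rm eff}}/\alpha\varepsilon$ samples, where
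$$d_{\rm eff}=\min\{d,\ k+1/\alpha\}\quad\text{or}\quad d_{\rm eff}=\min\{d,\ k/\alpha\},$$
respectively. For constant $\varepsilon$ and large $d$, privacy is free up to $k\approx n$ in the first model and up to $k\approx\sqrt n$ in the second. Counting vertices gives only $k\approx n^{1/4}$.

The lower bound also shows why Theorem 1 calls for a different method. The hard instance for Theorem 2 has a single fibre, so its loss is smooth between any two feasible points. An analysis that uses only this property, as the Frank–Wolfe curvature constant does, cannot yield the additive rate. Our algorithm has two stages.

**Sampling a fibre.** We minimize the regularized empirical loss over each fibre and apply the exponential mechanism to the resulting function of $b$. This function need not be well conditioned in any fixed norm on $\mathbb R^k$. We instead measure the distance between two values of $b$ by the $\ell_1$ distance between their fibre minimizers. The Prékopa–Leindler inequality then gives both privacy and stability (Section 3).

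**Sparse objective perturbation.** On the chosen fibre, we write $x$ as a convex combination of repeated vertices of the ball. We add a quadratic term and a linear term with Gumbel coefficients to the empirical loss, and release the minimizer. At noise scale $\lambda$, it uses about $N=k+1/\lambda$ vertices in the first model and $N=k/\lambda$ in the second. Each of them contributes about $1/n\lambda$ to the privacy loss. The selected vertices interact through both the constraints and the curvature of the loss, yet their contributions cancel down to $\sqrt N/n\lambda$. We prove this by computing the density of the primal–dual solution and comparing it with the densities of three modified problems (Section 4).

The first stage extends the regularized exponential mechanism of Gopi et al. [GLL22, GLLST23], which is its case $A=I$. Its concentration argument follows Maurey [Mau91] and Bobkov and Ledoux [BL00]. Objective perturbation and its change-of-variables analysis are due to [CMS11, KST12]; see [ST26] for a recent study for the Lasso. One-shot perturbation of linear scores is known to work for top-$k$ selection [DR19, QSZ21] and spanning trees [PRWZ25]. One of our three comparisons is inspired by the gamma-type identities for Poisson processes [Zuy99].

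Bassily, Guzmán and Menart [BGM21] treat a different kind of limited non-smoothness, namely generalized linear losses, whose one non-smooth direction depends on the sample. González, Guzmán and Paquette [GGP24] give a mirror descent alternative to Frank–Wolfe for $k=0$, with a slower rate.

Our results concern excess loss. We assume exact sampling and exact minimization, and we do not match the linear running time of the smooth algorithm in [AFKT21].

## 2 Preliminaries

### 2.1 Stochastic Convex Optimization

Throughout, $d\ge2$, the set $\mathcal X$ is nonempty, and each $f(\cdot;z)$ is convex and $L$-Lipschitz on $\mathcal X$. Lipschitz constants always refer to $\|\cdot\|_1$. For a ball of radius $D$, replace $L$ by $LD$ and $\beta$ below by $\beta D^2$. The empirical loss on $S=(z_1,\dots,z_n)$ is $\hat F(x;S)=\frac1n\sum_if(x;z_i)$.

**Definition 2.1.** The loss is *$\beta$-smooth modulo $A$* if $f(x;z)=g(x;z)+h(Ax;z)$ on $\mathcal X$, where $h$ is arbitrary and $g(\cdot;z)$ is convex with
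$$\|\nabla g(x;z)-\nabla g(x';z)\|_\infty\le\beta\|x-x'\|_1$$
on a full-dimensional convex body containing $\mathcal X$.

**Definition 2.2.** The loss is *$\beta$-smooth along the fibres* if its restriction to the relative interior of each fibre is differentiable and
$$|\langle\nabla f(x;z)-\nabla f(x';z),u\rangle|\le\beta\|x-x'\|_1\|u\|_1$$
for all $x,x'$ in that relative interior and all $u$ parallel to the fibre.

To treat both cases together, we set
$$\bar\beta=\beta\ \text{ under Definition 2.1},\qquad\bar\beta=2(k+2)\beta\ \text{ under Definition 2.2}.$$

We fix a continuous function $R$ from the unit $\ell_1$-ball to $[0,\log 2d]$ that is $1$-strongly convex in $\|\cdot\|_1$. By Pinsker's inequality, one may take $R(x)=\log2d+\min\sum_ju_j\log u_j$, where the minimum is over distributions $u$ on $\{\pm e_1,\dots,\pm e_d\}$ with mean $x$.

Two datasets are *neighbours* if they differ in one entry.

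**Lemma 2.3 ([BE02, HRS16]).** *Suppose a randomized map $\mathcal A$ satisfies $\mathbb Ef(\mathcal A(S');z)-\mathbb Ef(\mathcal A(S);z)\le\gamma$ for all neighbours $S,S'$ and all $z$. Then $\mathbb E[F(\mathcal A(S))-\hat F(\mathcal A(S);S)]\le\gamma$ for $S\sim P^n$.*

### 2.2 Differential Privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$ for all neighbours $S,S'$ and all events $O$. If the two outputs have densities $p$ and $p'$, this inequality follows from
$$\Pr\nolimits_{p}[\log(p/p')>\varepsilon]\le\delta.\tag{1}$$
We assume $0<\varepsilon\le1$ and $0<\delta<1$, and write $\iota=\log(3/\delta)\ge1$.

## 3 An Algorithm for the Non-Smooth Directions

This section shows how to privately select a fibre that contains a nearly optimal point. It uses no smoothness.

> **Algorithm 1: Fibre Sampling**
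>
> **Input:** dataset $S$, parameters $\lambda,\tau>0$.
> 1. Let $U_S(x)=\tau(\hat F(x;S)+\lambda R(x))$.
> 2. For $b\in A\mathcal X$, let $x_S(b)=\arg\min_{\mathcal X_b}U_S$ and $W_S(b)=U_S(x_S(b))$.
> 3. Return $b\in A\mathcal X$ drawn from the density $p_S\propto e^{-W_S}$.

The density is taken with respect to Lebesgue measure on the affine hull of $A\mathcal X$. If $A\mathcal X$ is a single point, the algorithm returns that point.

**Theorem 3.** *Set $\lambda=\frac{L}{\sqrt{\log2d}}\big(\frac1{\sqrt n}+\frac{\sqrt{k\iota}}{n\varepsilon}\big)$ and $\tau=\frac{\lambda n^2\varepsilon^2}{32\iota L^2}$. Then Algorithm 1 is $(\varepsilon,\delta)$-DP and*
$$\mathbb E\min_{\mathcal X_b}F-\min_{\mathcal X}F\le L\sqrt{\log d}\cdot O\left(\frac1{\sqrt n}+\frac{\sqrt{k\iota}}{n\varepsilon}\right).$$

The proof rests on a concentration property of the unreleased point $x_S(b)$. Let $\nu=\tau\lambda$, so that $U_S$ is $\nu$-strongly convex.

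**Lemma 3.1.** *Let $\psi:\mathcal X\to\mathbb R$ be $G$-Lipschitz, and let $Y=\psi(x_S(b))$ with $b\sim p_S$. Then $\mathbb Ee^{Y}\,\mathbb Ee^{-Y}\le e^{G^2/\nu}$. In particular, $\mathbb Ee^{Y-\mathbb EY}\le e^{G^2/\nu}$.*

*Proof.* Take $b,b'\in A\mathcal X$ and put $s=\|x_S(b)-x_S(b')\|_1$. The midpoint of $x_S(b)$ and $x_S(b')$ lies in the fibre over $(b+b')/2$. Hence
$$W_S\Big(\frac{b+b'}2\Big)\le\frac{W_S(b)+W_S(b')}2-\frac{\nu s^2}8 .$$
Since $Gs/2-\nu s^2/8\le G^2/2\nu$, this gives
$$\sqrt{e^{-W_S(b)+Y(b)}\,e^{-W_S(b')-Y(b')}}\le e^{G^2/2\nu}\,e^{-W_S((b+b')/2)}.$$
The Prékopa–Leindler inequality states that nonnegative functions with $\sqrt{h_1(b)h_2(b')}\le h_3(\frac{b+b'}2)$ satisfy $\int h_1\int h_2\le(\int h_3)^2$. This proves the first claim. The second follows from $\mathbb Ee^{-Y}\ge e^{-\mathbb EY}$. ∎

*Proof of Theorem 3.* Let $S,S'$ be neighbours. The function $\phi=U_{S'}-U_S$ is $\kappa$-Lipschitz with $\kappa=2\tau L/n$. Put $\rho=\kappa^2/\nu=\varepsilon^2/8\iota$.

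Strong convexity on the fibre gives $\|x_S(b)-x_{S'}(b)\|_1\le\kappa/\nu$. By optimality of the two minimizers, $\Delta=W_{S'}-W_S$ therefore satisfies
$$\phi(x_S(b))-\rho\le\phi(x_{S'}(b))\le\Delta(b)\le\phi(x_S(b)).$$

*Privacy.* Take expectations under $p_S$. The privacy loss is $Z=\log(p_S/p_{S'})=\Delta+\log\mathbb Ee^{-\Delta}$. For $t\ge1$, Jensen's inequality and Lemma 3.1 give
$$\mathbb Ee^{tZ}\le\mathbb Ee^{t\Delta}\,\mathbb Ee^{-t\Delta}\le e^{t\rho+t^2\rho}\le e^{2t^2\rho}.$$
With $t=2\iota/\varepsilon$, Markov's inequality yields $\Pr[Z>\varepsilon]\le e^{-\iota}$, which proves (1). With $t=1$ we get $\mathrm{KL}(p_S\|p_{S'})\le2\rho$, and the same holds with $S$ and $S'$ exchanged.

*Stability.* Fix $z$ and let $Y(b)=f(x_S(b);z)$. The Donsker–Varadhan inequality and Lemma 3.1 give
$$\mathbb E_{p_{S'}}Y-\mathbb E_{p_S}Y\le\inf_{t>0}\frac{2\rho+t^2L^2/\nu}t=\frac{2\sqrt2L\kappa}\nu .$$
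Replacing $x_S(b)$ by $x_{S'}(b)$ in the first expectation costs at most $L\kappa/\nu$. So Lemma 2.3 applies to $S\mapsto x_S(b)$ with $\gamma=4L\kappa/\nu=8L^2/n\lambda$.

*Utility.* Let $b^\star$ minimize the convex function $W_S$, and put $W=W_S-W_S(b^\star)$. Contracting $A\mathcal X$ by a factor of two towards $b^\star$ gives
$$\int e^{-W}\ge2^{-k}\int e^{-W((b+b^\star)/2)}\,db\ge2^{-k}\int e^{-W/2},$$
with all integrals over $A\mathcal X$. Thus $\mathbb Ee^{W/2}\le2^k$, and so $\mathbb EW\le2k$. It follows that
$$\mathbb E\hat F(x_S(b);S)\le\min_{\mathcal X}\hat F(\cdot;S)+\lambda\log2d+2k/\tau .$$
Adding the stability term,
$$\mathbb EF(x_S(b))-\min_{\mathcal X}F\le\lambda\log2d+\frac{64k\iota L^2}{\lambda n^2\varepsilon^2}+\frac{8L^2}{n\lambda}.$$
Since $x_S(b)\in\mathcal X_b$, the choice of $\lambda$ finishes the proof. ∎

## 4 An Algorithm for the Smooth Directions

We now fix $b$ and optimize over $\mathcal X_b$. A standard Gumbel variable $\xi$ has $\Pr[\xi\le t]=\exp(-e^{-t})$.

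> **Algorithm 2: Sparse Objective Perturbation**
>
> **Input:** dataset $S$, point $b\in A\mathcal X$, noise scale $\lambda>0$, integer $N$.
> 1. Let $c_1,\dots,c_M$, with $M=2dN$, list each of $\pm e_1,\dots,\pm e_d$ exactly $N$ times. Put $Jv=\frac1N\sum_jv_jc_j$.
> 2. Let $\mathcal P=\{v\in\mathbb R^M_{\ge0}:\sum_jv_j=N,\ AJv=b\}$.
> 3. Draw independent standard Gumbel variables $\xi_1,\dots,\xi_M$ and compute
> $$\hat v=\arg\min_{v\in\mathcal P}\ \frac N\lambda\hat F(Jv;S)+\frac12\|v\|_2^2-\langle\xi,v\rangle .$$
> 4. Return $\hat x=J\hat v$.

Note that $J\mathcal P=\mathcal X_b$, so the output is exactly feasible.

**Theorem 4.** *Let the loss satisfy Definition 2.1 or Definition 2.2, and put*
$$\Lambda=\frac{L\sqrt{(k+\iota)\iota}}{n\varepsilon}+\left(\frac{L\sqrt{\bar\beta\iota}}{n\varepsilon}\right)^{2/3}+\frac{\beta\iota+\sqrt{\beta\bar\beta\iota}}{n\varepsilon}.$$
*Set $\lambda=L/\sqrt{n\log2d}+C_1\Lambda$ for a large universal constant $C_1$, and $N=\lceil\max\{k+1,\iota,2\bar\beta/\lambda\}\rceil$. Then Algorithm 2 is $(\varepsilon,\delta)$-DP and*
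$$\mathbb EF(\hat x)-\min_{\mathcal X_b}F\le O\Big(L\sqrt{\log d/n}+\Lambda\log d\Big).$$

Since $N\le3(k+\iota)+2\bar\beta/\lambda$, for large enough $C_1$ these parameters satisfy
$$N\ge\max\Big\{k+1,\ \iota,\ \frac{2\bar\beta}\lambda\Big\},\qquad\lambda\ge\frac{64}{n\varepsilon}\max\Big\{L\sqrt{N\iota},\ \beta\iota,\ \sqrt{\beta\bar\beta\iota}\Big\}.\tag{2}$$
Most of the work goes into the next statement.

**Proposition 4.1.** *Under (2), the vector $\hat v$ is $(\varepsilon,\delta)$-DP, and $\mathbb E|\operatorname{supp}\hat v|\le5N$ for every dataset.*

### 4.1 The Distribution of the Minimizer

For a matrix $Q$ and a set $B$ of coordinates, let $Q_B$ consist of the columns indexed by $B$. Let $V_B=\{u\in\ker Q:\operatorname{supp}u\subseteq B\}$. For a quadratic form $H$ on $\ker Q$, write $H[B]$ for its restriction to $V_B$, in an orthonormal basis.

We call an instance *regular* if it has the following two properties.

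**(R1)** The polytope is $\mathcal P=\{v\ge0:Qv=q\}$, and $\|v\|_1\le N$ on $\mathcal P$. The matrix $Q$ has full row rank $r\le N$, and its row space contains the all-ones vector $\mathbf 1$. Moreover, $Q_B$ has rank $r$ whenever $B$ is the support of a point of $\mathcal P$.

**(R2)** The vector $\hat v$ minimizes $\Psi_S(v)-\langle\xi,v\rangle$ over $\mathcal P$, where
$$\Psi_S(v)=\frac1n\sum_i\phi_{z_i}(v)+\frac12\|v+\zeta\|_2^2$$
for a fixed vector $\zeta$. On a neighbourhood of $\mathcal P$ in $\{Qv=q\}$, each $\phi_z$ is convex, $C^2$ and $(2L/\lambda)$-Lipschitz. For all $v$ and $B$,
$$\|\nabla^2\phi_z(v)[B]\|_{\rm op}\le\frac{\beta|B|}{\lambda N},\qquad\operatorname{tr}\nabla^2\phi_z(v)[B]\le\frac{\bar\beta|B|}{\lambda N}.\tag{3}$$

**Lemma 4.2.** *It suffices to prove Proposition 4.1 for regular instances.*

The proof, in Appendix A, shrinks the polytope slightly and mollifies $\frac N\lambda f(Jv;z)$. The trace bound in (3) is the only way in which the two notions of smoothness enter the analysis differently. We assume (R1) and (R2) until the end of Section 4.2.

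Let $\Psi$ be any $C^2$ function near $\mathcal P$ in $\{Qv=q\}$. Its gradient is defined only modulo the row space of $Q$. A *gradient field* of $\Psi$ is a Borel map $G$ on $\mathcal P$ that selects a representative at each point. For $(v,y)\in\mathcal P\times\mathbb R^r$, write
$$B=\operatorname{supp}v,\qquad\theta=G(v)+Q^\top y,\qquad w_j=e^{-\theta_j}.$$
The KKT conditions for minimizing $\Psi(v)-\langle\xi,v\rangle$ over $\mathcal P$ are
$$\xi_j=\theta_j\ \ (j\in B),\qquad\xi_j\le\theta_j\ \ (j\notin B).\tag{4}$$

The set $\mathcal P_B$ of points with support $B$ is open in a translate of $V_B$. We equip $\mathcal P\times\mathbb R^r$ with the sum over $B$ of the Lebesgue measures on $\mathcal P_B\times\mathbb R^r$, and define
$$p_{\Psi,G}(v,y)=\sqrt{\det(Q_BQ_B^\top)}\ \det\big(\nabla^2\Psi(v)[B]\big)\ \Big(\prod_{j\in B}w_j\Big)\,e^{-\|w\|_1}.\tag{5}$$
When $V_B=\{0\}$, the point $\mathcal P_B$ has measure one and the empty determinant equals one.

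**Lemma 4.3.**

*(i) If $\nabla^2\Psi\succ0$ on $\mathcal P$, then (4) has a unique solution $(v,y)$ for each $\xi$, and this solution has density $p_{\Psi,G}$.*

*(ii) If $\nabla^2\Psi(v)[B]\succ0$ for all $v\in\mathcal P$ and all $|B|\le2s$, then the integral of $p_{\Psi,G}$ over $\{|\operatorname{supp}v|\le s\}$ is at most $1$.*

Part (ii) does not require $\Psi$ to be convex, which will matter in the privacy proof.

*Proof.* We start with (ii). Let $(v,y)$ and $(v',y')$ solve (4) for the same $\xi$, with supports of size at most $s$. Then $\langle G(v)-\xi,v'-v\rangle=\langle\theta-\xi,v'\rangle\ge0$, and symmetrically. Adding the two inequalities gives $\langle G(v)-G(v'),v-v'\rangle\le0$.

The vector $v-v'$ has at most $2s$ nonzero entries, so the Hessian assumption forces $v=v'$. Then $y=y'$ because $Q_B$ has rank $r$. Consequently the events $\mathcal E_B$ that (4) has a solution with support $B$ are disjoint for $|B|\le s$.

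The same argument, restricted to the coordinates in $B$, shows that the map $(v,y)\mapsto\theta_B$ from $\mathcal P_B\times\mathbb R^r$ to $\mathbb R^B$ is injective. Suppose first that $G$ takes values in $\ker Q$, so that it is $C^1$. Decompose $\mathbb R^B=V_B\oplus\operatorname{range}Q_B^\top$. The $V_B$-component of $\theta_B$ does not depend on $y$, and its derivative in $v$ is $\nabla^2\Psi(v)[B]$. The Jacobian is therefore block triangular, and its absolute determinant is the product of the first two factors in (5).

The density of $\xi_B$ at $\theta_B$ is $\prod_{j\in B}w_je^{-w_j}$. The inequalities in (4) then hold with probability $\prod_{j\notin B}e^{-w_j}$. Changing variables gives
$$\Pr[\mathcal E_B,\ (v,y)\in O]=\int_Op_{\Psi,G}\qquad\text{for every Borel }O\subseteq\mathcal P_B\times\mathbb R^r.$$
Any other gradient field only translates $y$ by a Borel function of $v$, so this identity holds for all $G$ by Fubini's theorem. Summing over $B$ proves (ii).

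In case (i), the argument applies with no restriction on $s$. A solution of (4) always exists, namely the minimizer together with its multiplier. ∎

### 4.2 Sparsity and Privacy

Fix a dataset $S$ and a gradient field $G$ of $\Psi_S$. Let $p=p_{\Psi_S,G}$, and take all probabilities under $p$.

**Lemma 4.4.** *We have $\mathbb E|B|\le5N$. The event $\mathcal G=\{|B|\le8N,\ \|w\|_1\le14N\}$ has probability at least $1-2e^{-N}$.*

*Proof.* Write $\nabla^2\Psi_S(v)[B]=I+H$. The matrix $H$ is positive semidefinite and has $|B|-r$ eigenvalues $h_i$. By (2) and (3), $\sum_ih_i\le|B|/2$.

Let $p'$ be the density (5) for $\Psi_S+\frac12\|v\|_2^2$ with gradient field $G(v)+v$. Its weights are $w_je^{-v_j}\le w_j$, so
$$\frac{p'}p\ge e^{-N}\prod_i\Big(1+\frac1{1+h_i}\Big)\ge e^{-N}\,2^{\sum_i(1-h_i)}\ge e^{-N}\,2^{|B|/2-r}.$$
The middle step uses $1+a\ge2^a$ on $[0,1]$ and $1/(1+h)\ge1-h$. Since $p'$ integrates to one, we get $\mathbb E\,2^{|B|/2}\le(2e)^N$. Jensen's inequality gives $\mathbb E|B|\le5N$, and Markov's inequality gives $\Pr[|B|>8N]\le(e/8)^N\le e^{-N}$.

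Next, $G+(\log2)\mathbf 1$ is also a gradient field of $\Psi_S$, and it halves every $w_j$. Its density is $p\cdot2^{-|B|}e^{\|w\|_1/2}$, which also integrates to one. Therefore
$$\Pr[|B|\le8N,\ \|w\|_1>14N]\le2^{8N}e^{-7N}\le e^{-N}.\qquad∎$$

*Proof of Proposition 4.1.* It remains to prove privacy. Let $S'$ be a neighbour of $S$. Then $\phi=\Psi_{S'}-\Psi_S$ has the form $(\phi_{z'}-\phi_z)/n$, and it is $\eta$-Lipschitz with $\eta=4L/n\lambda$.

By the Hahn–Banach theorem, the gradient of $\phi$ at each point has a representative of $\ell_\infty$ norm at most $\eta$. Choosing the one of least Euclidean norm among these gives a gradient field $u$ with $\|u(v)\|_\infty\le\eta$. For real $t$, let
$$p_t=p_{\Psi_S+t\phi,\;G+tu}.$$
Then $p_0=p$, and $p_1$ is the density of a primal–dual solution for $S'$. Since $\hat v$ is a marginal, it suffices to verify (1) for $p_0$ and $p_1$.

Put $T=2\iota/\varepsilon\ge1$ and $\sigma^2=\varepsilon^2/8\iota$. From (2) and (3) we obtain three estimates.

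- We have $\eta\le\varepsilon/(16\sqrt{N\iota})$. Hence $T\eta\le1$ and $14N\eta^2\le\sigma^2/2$.
- If $|B|\le16N$, then $\|\nabla^2\phi[B]\|_{\rm op}\le16\beta/n\lambda\le1/2T$.
- If $|B|\le8N$, then $\|\nabla^2\phi[B]\|_F^2\le128\beta\bar\beta/(n\lambda)^2\le\sigma^2/2$.

The last estimate uses $\|H-H'\|_F^2\le\|H\|_{\rm op}\operatorname{tr}H+\|H'\|_{\rm op}\operatorname{tr}H'$ for $H,H'\succeq0$.

Define
$$K=(\nabla^2\Psi_S[B])^{-1/2}\,\nabla^2\phi[B]\,(\nabla^2\Psi_S[B])^{-1/2},\qquad Y=\operatorname{tr}K-\sum_{j\in B}u_j+\sum_jw_ju_j .$$
Since $\nabla^2\Psi_S\succeq I$, both matrix estimates also hold for $K$. We use $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, and $e^{-a}-1\le-a+a^2$ for $|a|\le1$. On $\mathcal G$, for every $|t|\le T$, formula (5) then gives
$$\begin{aligned}\log\frac{p_t}{p_0}&=\log\det(I+tK)-t\sum_{j\in B}u_j-\sum_jw_j(e^{-tu_j}-1)\\&\ge tY-t^2\big(\|K\|_F^2+\eta^2\|w\|_1\big)\ \ge\ tY-t^2\sigma^2.\end{aligned}\tag{6}$$

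We first take $t=-T$. The function $\Psi_S-T\phi$ need not be convex, but its Hessian is at least $I/2$ on every $V_B$ with $|B|\le16N$. Lemma 4.3(ii) and (6) give
$$\mathbb E\big[\mathbb 1_{\mathcal G}\,e^{-TY-T^2\sigma^2}\big]\le\int_{\mathcal G}p_{-T}\le1.$$
Combine Markov's inequality with Lemma 4.4. With probability at least $1-3e^{-\iota}=1-\delta$, the event $\mathcal G$ holds and
$$-Y\le T\sigma^2+\iota/T=3\varepsilon/4.$$
In that case, (6) with $t=1$ gives $\log(p_0/p_1)\le-Y+\sigma^2\le\varepsilon$. ∎

### 4.3 Excess Population Loss

We return to Algorithm 2 as stated. Sparsity now turns strong convexity in $\ell_2$ into stability in $\ell_1$.

*Proof of Theorem 4.* Privacy follows from Proposition 4.1.

*Empirical loss.* Let $x^\star$ minimize $F$ over $\mathcal X_b$. Write it as a convex combination of $\pm e_1,\dots,\pm e_d$, and give each of the $N$ copies of a vertex that vertex's coefficient. This defines $v^\star\in\mathcal P$ with $Jv^\star=x^\star$ and $\|v^\star\|_2^2\le N$.

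Let $s=\log2d$. Optimality of $\hat v$ and $\sum_j\hat v_j=N$ give
$$\begin{aligned}\frac N\lambda\big(\hat F(\hat x;S)-\hat F(x^\star;S)\big)&\le\frac N2-\langle\xi,v^\star\rangle+Ns+\sum_j\Big((\xi_j-s)\hat v_j-\frac{\hat v_j^2}2\Big)\\&\le\frac N2-\langle\xi,v^\star\rangle+Ns+\frac12\sum_j(\xi_j-s)_+^2 .\end{aligned}$$
We have $\mathbb E\xi_j>0$. Also $\Pr[\xi_j>t]\le e^{-t}$, so $\frac12\mathbb E(\xi_j-s)_+^2\le e^{-s}=N/M$. Hence
$$\mathbb E[\hat F(\hat x;S)-\hat F(x^\star;S)]\le\lambda(\log2d+3/2).$$

*Stability.* Run the algorithm on two neighbours with the same noise, obtaining $\hat v$ and $\hat v'$. The two objectives are $1$-strongly convex in $\ell_2$ and differ by a $(2L/n\lambda)$-Lipschitz function. Thus $\|\hat v-\hat v'\|_2^2\le\frac{2L}{n\lambda}\|\hat v-\hat v'\|_1$. By Cauchy–Schwarz,
$$\|\hat v-\hat v'\|_1\le\frac{2L}{n\lambda}\big(|\operatorname{supp}\hat v|+|\operatorname{supp}\hat v'|\big).$$
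Proposition 4.1 now gives $\mathbb E\|J\hat v-J\hat v'\|_1\le20L/n\lambda$. By Lemma 2.3,
$$\mathbb EF(\hat x)-F(x^\star)\le\lambda(\log2d+3/2)+\frac{20L^2}{n\lambda}.$$
Substituting $\lambda$ proves the theorem. ∎

## 5 Implications for the Full Problem

We split the dataset into two halves. Algorithm 1 selects $b$ from the first half, and Algorithm 2 optimizes over $\mathcal X_b$ using the second.

**Theorem 5.** *Under Definition 2.1 or Definition 2.2, this algorithm is $(\varepsilon,\delta)$-DP. Its output lies in $\mathcal X$ and, with $\Lambda$ as in Theorem 4, satisfies*
$$\mathbb EF(\hat x)-\min_{\mathcal X}F\le O\Big(L\sqrt{\log d/n}+\Lambda\log d\Big).$$

*Proof.* A change in the first half affects the output only through $b$. A change in the second half leaves the law of $b$ unchanged, and Theorem 4 applies for each fixed $b$. This proves privacy. The second half is independent of $b$, so the error bounds of Theorems 3 and 4 add. ∎

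When $\beta\le L$, the third term of $\Lambda$ is at most a constant times the first. Taking $\bar\beta=\beta$ gives Theorem 1, and taking $\bar\beta=2(k+2)\beta$ gives Theorem 2. In both we also use the trivial bound $2L$ on the excess loss.

Any instance can also be described with $A=I$, $C=\mathcal X$ and $g=0$, so the privacy cost is never more than $\widetilde O(L\sqrt d/n\varepsilon)$. For $k=0$, a single perturbed convex program attains the smooth rate of [AFKT21] up to logarithmic factors.

## 6 Lower Bounds

We now show that the first two terms of $\Lambda$ are necessary for every $\beta$. We normalize $L=1$.

**Theorem 6.** *Let $1\le k\le d$, $\beta>0$ and $\delta\le1/(100n)$. For each of the two notions of $\beta$-smoothness, there are a matrix $A\in\mathbb R^{k\times d}$, a one-point set $C$ and a $1$-Lipschitz convex loss with the following property. Every $(\varepsilon,\delta)$-DP algorithm with output in $\mathcal X$ has, for some distribution $P$,*
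$$\mathbb EF(\hat x)-\min_{\mathcal X}F\ge\Omega\left(\min\left\{1,\ \frac{\sqrt d}{n\varepsilon},\ \frac{\sqrt k}{n\varepsilon}+\Big(\frac{\sqrt\Gamma}{n\varepsilon}\Big)^{2/3}\right\}\right).$$
*Here $\Gamma=\beta$ under Definition 2.1, and $\Gamma=\beta k/(C_0\log(ed))$ under Definition 2.2, where $C_0$ is a universal constant.*

The non-private term is already necessary for linear losses with $A=0$ [ABRW12]. So Theorem 5, capped as above, is optimal up to logarithmic factors whenever the third term of $\Lambda$ does not dominate. This includes all $\beta\le L$. We do not know whether the third term is needed for much larger $\beta$.

We use a form of the fingerprinting argument of Dwork et al. [DSSUV15], proved in Appendix B.

**Lemma 6.1.** *Let $0<a\le1$ and let $\mu$ be uniform on $[-a,a]^m$. Given $\mu$, let $z_1,\dots,z_n\in\{\pm1\}^m$ be independent, with independent coordinates and mean $\mu$. If $\mathcal M(S)\in\mathbb R^m$ is $(\varepsilon,\delta)$-DP, $\|\mathcal M\|_1\le1$ and $\delta\le1/(100n)$, then*
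$$\mathbb E\langle\mu,\mathcal M\rangle\le n\varepsilon a^2\sqrt{\mathbb E\|\mathcal M\|_2^2}+\frac a{50}.$$

In both constructions below, we bound the excess loss on average over $\mu$. We pad $A$ with zero rows when it has fewer than $k$.

### 6.1 Lower Bound from the Constraints

**Lemma 6.2.** *There is an instance with at most $k$ equality constraints and a linear loss on which the excess loss is $\Omega(\min\{1,\sqrt k/n\varepsilon\})$.*

*Proof.* Let $m=\min\{k,\lfloor d/2\rfloor\}\ge k/3$, and impose $x_{2i-1}+x_{2i}=1/m$ for $i\le m$. As $x$ ranges over $\mathcal X$, the vector $\mathcal M(x)=(x_{2i}-x_{2i-1})_{i\le m}$ ranges over $[-1/m,1/m]^m$.

Take $f(x;z)=-\langle z,\mathcal M(x)\rangle$ and $a=\min\{1,\sqrt m/8n\varepsilon\}$. Then $\mathbb E\min F=-a/2$. Lemma 6.1 gives $\mathbb EF(\hat x)\ge-a/8-a/50$, so the excess loss is at least $a/4$. ∎

### 6.2 Lower Bound from the Curvature

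A constraint can remove all the directions in which the $\ell_1$ and $\ell_2$ norms are comparable. A loss with large Euclidean curvature is then smooth along the directions that remain.

**Lemma 6.3 (Kashin [Kas77], Garnaev and Gluskin [GG84]).** *There is a universal constant $C_0$ such that, for all $1\le k<m$, some subspace $V\subset\mathbb R^m$ of codimension at most $k$ satisfies*
$$\|u\|_2^2\le\frac{C_0\log(em/k)}k\|u\|_1^2\qquad\text{for all }u\in V.$$

*Proof of Theorem 6.* Let $m=\min\{d,\lfloor(\Gamma n\varepsilon)^{2/3}\rfloor\}$. Then
$$\min\Big\{\frac{\sqrt d}{n\varepsilon},\Big(\frac{\sqrt\Gamma}{n\varepsilon}\Big)^{2/3}\Big\}\le\frac{\sqrt{m+1}}{n\varepsilon}.$$
If $m<2k$, Lemma 6.2 already proves the theorem. Otherwise it suffices to construct an instance with excess loss $\Omega(a)$, where $a=\min\{1,\sqrt m/5n\varepsilon\}$. The harder of this instance and the one in Lemma 6.2 then gives the claim.

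*The instance.* Put $\gamma=am$, and note that $\gamma\le m^{3/2}/n\varepsilon\le\Gamma$. Under Definition 2.1, let $V=\mathbb R^m$. Under Definition 2.2, take $V$ from Lemma 6.3. In both cases $\dim V\ge m/2$. The constraint is that the first $m$ coordinates of $x$ form a vector in $V$. The loss is
$$f(x;z)=\frac12\sum_{j\le m}\big(\chi(x_j)-z_jx_j\big),\qquad\chi(t)=\begin{cases}\gamma t^2/2,&|t|\le1/\gamma,\\|t|-1/2\gamma,&|t|>1/\gamma.\end{cases}$$
It is convex and $1$-Lipschitz, and $\chi'$ is $\gamma$-Lipschitz. In the first case it is $\beta$-smooth on all of $\mathbb R^d$. In the second case Lemma 6.3 gives $\gamma\|u\|_2\|u'\|_2\le\beta\|u\|_1\|u'\|_1$ for $u,u'\in V$, so it is $\beta$-smooth along the fibre.

*The optimum.* Let $\Pi$ be the orthogonal projection onto $V$. The point $\Pi\mu/\gamma$, padded with zeros, is feasible because $\|\Pi\mu\|_1\le\sqrt m\|\mu\|_2\le am=\gamma$. Since $\chi(t)\le\gamma t^2/2$,
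$$2\,\mathbb E\min F\le-\frac{\mathbb E\|\Pi\mu\|_2^2}{2\gamma}=-\frac{a^2\dim V}{6\gamma}\le-\frac a{12}.$$

*The algorithm.* Let $\mathcal M$ consist of the first $m$ coordinates of $\hat x$, clipped to $[-1/\gamma,1/\gamma]$. Clipping does not increase $\chi(t)-\mu_jt$, because $|\mu_j|\le1$. With $s^2=\mathbb E\|\mathcal M\|_2^2$, Lemma 6.1 gives
$$2\,\mathbb EF(\hat x)\ge\frac{\gamma s^2}2-n\varepsilon a^2s-\frac a{50}\ge-\frac{(n\varepsilon)^2a^4}{2\gamma}-\frac a{50}\ge-\frac a{25}.$$
The excess loss is therefore at least $\frac12\big(\frac a{12}-\frac a{25}\big)\ge\frac a{48}$. ∎

## A Proof of Lemma 4.2

Fix a pair of neighbouring datasets, so that only finitely many $z$ are involved. We approximate the instance of Algorithm 2 by regular instances and then pass to the limit.

*The polytope.* Delete the coordinates that vanish on all of $\mathcal P$, and then delete redundant equations. Now $\mathcal P=\{v\ge0:Qv=q\}$ contains a strictly positive point. The matrix $Q$ has full row rank $r\le k+1\le N$, and its row space contains $\mathbf 1$.

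For small $\zeta$ with positive entries, $\mathcal P^\zeta=\{v\in\mathcal P:v\ge\zeta\}$ is nonempty and lies in the relative interior of $\mathcal P$. Its translate by $-\zeta$ is $\{v\ge0:Qv=q-Q\zeta\}$. This translate satisfies (R1) unless $q-Q\zeta$ lies in one of the finitely many proper subspaces spanned by columns of $Q$. Since $Q$ is surjective, almost every $\zeta$ avoids them.

*The losses under Definition 2.1.* On the fibre, the term $h(Ax;z)$ is constant and can be dropped. Let $x_0$ be an interior point of the body on which $g(\cdot;z)$ is defined. Let $g_s$ be a mollification of $x\mapsto g((1-s)x+sx_0;z)$, with radius tending to zero fast enough that $g_s$ is defined near the body.

Then $g_s$ is convex, $C^\infty$ and $\beta$-smooth. As $s\to0$, both $g_s$ and its gradient converge uniformly on the body. In particular, $g_s$ is eventually $2L$-Lipschitz on the fibre.

Take $\phi_z(v)=\frac N\lambda g_s(Jv)$. Its full Hessian is positive semidefinite, with diagonal entries at most $\beta/\lambda N$. So its restriction to any subspace of $\mathbb R^B$ has trace, and hence operator norm, at most $\beta|B|/\lambda N$. This is (3).

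*The losses under Definition 2.2.* Let $\phi_z$ be a mollification of $\frac N\lambda f(Jv;z)$ inside $\{Qv=q\}$, with radius small enough that $\phi_z$ is defined near $\mathcal P^\zeta$. It is convex and $(L/\lambda)$-Lipschitz, and
$$0\le u^\top\nabla^2\phi_z\,u\le\frac\beta{\lambda N}\|u\|_1^2\qquad\text{for }u\in\ker Q.$$
The operator norm bound follows from $\|u\|_1^2\le|B|\|u\|_2^2$ on $V_B$.

For the trace, let $\Pi$ be the orthogonal projection of $\mathbb R^B$ onto $V_B$. Then $I-\Pi$ has rank at most $r$, so
$$\begin{aligned}\operatorname{tr}\nabla^2\phi_z[B]&=\sum_{j\in B}(\Pi e_j)^\top\nabla^2\phi_z\,(\Pi e_j)\\&\le\frac\beta{\lambda N}\sum_{j\in B}\big(2+2|B|\,\|(I-\Pi)e_j\|_2^2\big)\le\frac{2(1+r)\beta|B|}{\lambda N}.\end{aligned}$$
This is (3). In both cases, translating $\mathcal P^\zeta$ and the functions by $-\zeta$ produces a regular instance.

*The limit.* Let $\zeta$ and the smoothing parameters tend to zero along a sequence. The approximation error of the objective on $\mathcal P^\zeta$ tends to zero uniformly, and every point of $\mathcal P$ is a limit of points of $\mathcal P^\zeta$. By compactness and uniqueness of $\hat v$, the minimizers $\hat v^{(i)}$ of the regular instances converge to $\hat v$ for every $\xi$.

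Hence $|\operatorname{supp}\hat v|\le\liminf_i|\operatorname{supp}\hat v^{(i)}|$, and Fatou's lemma transfers the support bound. For every continuous $\psi$ with values in $[0,1]$, the inequality
$$\mathbb E\psi(\hat v^{(i)}(S))\le e^\varepsilon\,\mathbb E\psi(\hat v^{(i)}(S'))+\delta$$
passes to the limit. It extends to indicators of Borel sets by regularity of the two laws. ∎

## B Proof of Lemma 6.1

Let $m_j(\mu)=\mathbb E[\mathcal M_j\mid\mu]$. Differentiating the likelihood gives
$$\partial_jm_j(\mu)=\mathbb E\Big[\mathcal M_j\sum_i\frac{z_{ij}-\mu_j}{1-\mu_j^2}\ \Big|\ \mu\Big].$$
Integration by parts on $[-a,a]$ gives $\mathbb E[\mu_jm_j]=\frac12\mathbb E[(a^2-\mu_j^2)\,\partial_jm_j]$. Therefore
$$\mathbb E\langle\mu,\mathcal M\rangle=\sum_i\mathbb ET_i,\qquad T_i=\sum_j\omega_j\mathcal M_j(S)(z_{ij}-\mu_j),\qquad\omega_j=\frac{a^2-\mu_j^2}{2(1-\mu_j^2)}\in\Big[0,\frac{a^2}2\Big].$$

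Define $T_i'$ in the same way, except that $\mathcal M$ is run on $S$ with $z_i$ replaced by a fresh copy. Given $\mu$, this output is independent of $z_i$ and has the same law as $\mathcal M(S)$. Thus
$$\mathbb ET_i'=0,\qquad\mathbb E|T_i'|\le\frac{a^2}2\sqrt{\mathbb E\|\mathcal M\|_2^2}.$$

Both $|T_i|$ and $|T_i'|$ are at most $a^2$. Condition on $\mu$ and on all the samples, and apply differential privacy to the positive and negative parts of $T_i$. This gives
$$\mathbb ET_i\le\mathbb ET_i'+(e^\varepsilon-1)\,\mathbb E|T_i'|+2\delta a^2\le\varepsilon a^2\sqrt{\mathbb E\|\mathcal M\|_2^2}+2\delta a^2.$$
Summing over $i$ and using $2n\delta a^2\le a/50$ completes the proof. ∎
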